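# Optimal boosting with an unknown number of rounds

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider boosting a weak learner with edge $\gamma$. Let $\rho=\sqrt{1-4\gamma^2}$. When the number of rounds $T$ is fixed in advance, boost-by-majority is optimal and has error of order $\rho^T/\sqrt T$. AdaBoost does not need $T$, but it guarantees only $\rho^T$.

We determine how much of this gap is forced by not knowing $T$. Up to an arbitrarily small change in the exponent of $T$, the optimal error is $\rho^T\,T^{-1/(2+4\gamma)}$. Our booster outputs a branching program of polynomial size. In contrast, a booster that outputs a plain majority vote cannot improve on $\rho^T$ by any power of $T$. We also give a booster with no parameters at all. As the edges tend to zero, it matches boost-by-majority at every fixed error level simultaneously.

## 1 Introduction

We study boosting, which turns slightly accurate classifiers into a very accurate one [Sch90]. It can be described as a repeated game. In each round a booster reweights a set of labeled examples, and a weak learner returns a hypothesis with weighted accuracy at least $1/2+\gamma$. The booster then combines the hypotheses it has received. Its goal is to make the error of the combination small in few rounds.

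If the number of rounds $T$ is known, the game was solved by Freund [Fre95]. His boost-by-majority algorithm has error at most
$$\Pr\big[\mathrm{Binomial}(T,\tfrac12+\gamma)\le T/2\big]=\Theta\big(\rho^T/\sqrt T\big),\qquad \rho=\sqrt{1-4\gamma^2}.$$
Apart from the treatment of ties, no booster can guarantee less, however it combines its hypotheses (see also [SF12, Chapter 13]). The weights of this algorithm depend on both $\gamma$ and $T$.

In practice neither number is available, and one runs the booster until the error is satisfactory or time runs out. AdaBoost [FS97] can be used in this way. If its edges are $\gamma_1,\gamma_2,\ldots$, then its error after any $T$ rounds is at most
$$\prod_{t\le T}\sqrt{1-4\gamma_t^2}\le e^{-V_T/2},\qquad V_T=4\sum_{t\le T}\gamma_t^2 .$$
This is the Chernoff bound on the binomial tail. For small edges the tail itself tends to $\Phi(-\sqrt{V_T})$, where $\Phi$ is the standard normal distribution function. The difference is substantial. To certify an error of 5%, the Gaussian tail needs $V_T\approx2.71$, whereas the AdaBoost bound needs $V_T\approx5.99$.

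BrownBoost [Fre01] adapts boost-by-majority to unknown edges, but it requires a target error, which plays the role of the horizon. Restarting with doubled horizons does not help, because discarding a constant fraction of the rounds costs an exponential factor. To our knowledge, it was not known whether a booster without a horizon can beat the AdaBoost bound by more than a constant factor.

**Results and techniques.** For fixed $\gamma$, we show that the best polynomial factor attainable at all times is $T^{-1/(2+4\gamma)}$, up to an arbitrarily small change in the exponent. Thus AdaBoost's bound can be improved by a power of $T$, but boost-by-majority cannot be matched. For boosters that output an unweighted majority vote, the best exponent is $0$.

The optimal exponent tends to $1/2$ as $\gamma\to0$, which suggests that adaptivity is free for small edges. We confirm this with a booster that knows neither the edges, nor the horizon, nor a target error. For bounded $V_T$, its error is at most $(1+o(1))\Phi(-\sqrt{V_T})$ as the edges tend to zero.

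The usual potentials in boosting are sums over examples, or over cells of a partition. Ours are nonlinear functions of the whole distribution of log-odds. They penalize that distribution for being more concentrated than a random walk.

**Application.** A single run of the parameter-free booster is asymptotically optimal for every ratio of false-positive to false-negative costs (Section 2.4).

**Related work.** Drifting games [Sch01] and their Brownian limit [FO02] generalize boost-by-majority with a known horizon. Luo and Schapire [LS14b] derive a horizon-free booster from drifting games, with an exponential rate slower than AdaBoost's.

The square-root index that we call the mass of a cell was analyzed by Kearns and Mansour [KM99]. Merging cells of similar bias into a branching program is due to Mansour and McAllester [MM02]. Long and Servedio [LS08] give an adaptive branching-program booster with error $\exp(-\Omega(V_T))$. Our parameter-free booster uses the squared-distance potential of Blackwell [Bla56] and Hart and Mas-Colell [HM00]. Our lower bounds let the adversary choose when to stop, a device used for two experts in [LS14a, HLPR20].

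We place no restriction on the weak hypotheses, and we measure error on the distribution being boosted. Fewer rounds suffice for simple hypothesis classes [AGHM21], and sample complexity is a separate question [HLR23].

## 2 Discussion of results and techniques

### 2.1 Formal problem statement

An instance is a probability measure $\mu$ on a set $X$ and a labeling $y:X\to\{\pm1\}$. The booster knows both. For example, $\mu$ may be uniform on a training set.

In round $t$ the booster chooses a distribution $D_t$ that has a density with respect to $\mu$. The weak learner sees $D_t$ and returns $h_t:X\to\{\pm1\}$. Its *edge* is $\gamma_t=D_t(h_t=y)-1/2$. After every round $T$ the booster chooses a function $F_T:\{\pm1\}^T\to\{\pm1\}$ and has error
$$\mathrm{err}_T=\mu\big(F_T(h_1,\ldots,h_T)\ne y\big).$$
The booster is never told when the game will end.

Fix $\gamma\in(0,1/2)$. The learner is *$\gamma$-weak* if $\gamma_t\ge\gamma$ in every round. We write
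$$\xi=2\gamma,\qquad \rho=\sqrt{1-\xi^2},\qquad \lambda=\operatorname{artanh}\xi,\qquad p_*=1+1/\xi .$$

A booster, which may know $\gamma$, *achieves exponent* $\nu$ if there is a constant $C$ such that $\mathrm{err}_T\le C\rho^TT^{-\nu}$ for all instances, all $\gamma$-weak learners and all $T\ge1$. Let $\mathrm{Exponent}(\gamma)$ be the supremum of the achievable exponents. Define $\mathrm{MajExponent}(\gamma)$ in the same way for boosters whose $F_T$ is the unweighted majority, with any tie-breaking rule. The results quoted above place both numbers in $[0,1/2]$.

### 2.2 Statement of results

**Theorem 2.1 (Main result).** For every $\gamma\in(0,1/2)$,
$$\mathrm{Exponent}(\gamma)=\frac1{2+4\gamma}.$$

**Theorem 2.2.** For every $\gamma\in(0,1/2)$, $\mathrm{MajExponent}(\gamma)=0$.

**Theorem 2.3.** There are a booster with no parameters and an absolute constant $C$ such that, for every instance, every weak learner and every $T$,
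$$\mathrm{err}_T\le\Phi\big(-\sqrt{V_T}\big)\cdot\exp\big(C\,\bar\gamma_T^{1/6}(1+V_T)\big),\qquad\text{where }\bar\gamma_T=\max_{t\le T}|\gamma_t| .$$

The upper bounds hold for every $\mu$. The lower bounds use an atomless $\mu$. Theorem 2.3 is informative only for small edges, and we have not optimized the power $1/6$. We do not determine the exponent for weighted majority votes.

To describe the boosters we need some notation. After round $t$, the values of $h_1,\ldots,h_t$ partition $X$ into *cells*. Let $a_c$ and $b_c$ be the measures of the positive and negative parts of cell $c$. Its *mass* and *position* are
$$m_c=\sqrt{a_cb_c},\qquad s_c=\tfrac12\ln(a_c/b_c).$$
Sums over cells omit those of mass zero. If no others remain, the error is zero and the booster may stop. Note that $m_ce^{|s_c|}\le1$. The best $F_T$ predicts the heavier label in each cell, and its error is
$$\sum_c\min(a_c,b_c)=\sum_c m_ce^{-|s_c|}.\tag{2.1}$$
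Both of our boosters use this $F_T$.

Suppose the next hypothesis is correct on a fraction $\alpha_c$ of the positive part of $c$ and a fraction $\beta_c$ of the negative part. Then $c$ splits into cells with measures
$$\big(a_c\alpha_c,\ b_c(1-\beta_c)\big)\quad\text{and}\quad\big(a_c(1-\alpha_c),\ b_c\beta_c\big).\tag{2.2}$$
Our boosters assign weights $w_c^+,w_c^-$ to the two parts, spread them in proportion to $\mu$, and normalize. Hence
$$\tfrac12+\gamma_t=\frac{\sum_c(w_c^+\alpha_c+w_c^-\beta_c)}{\sum_c(w_c^++w_c^-)}.\tag{2.3}$$

Fix $p\in(1,p_*)$ and let $k(z)=1/\cosh(\delta z)$, where $\delta\in(0,1/2]$ is given by Lemma 3.1. Let $Q$ be the averaging operator $Qf(\theta)=\frac12\big(f(\theta-\lambda)+f(\theta+\lambda)\big)$. Summing over the cells after round $t$, define
$$K_t(\theta)=\sum_c m_c\,k(s_c-\theta),\qquad G_t=Q^tk .$$
The effect of a split on one term of $K_t$ is described by
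$$J_z(\alpha,\beta)=\sqrt{\alpha(1-\beta)}\;k\Big(z+\tfrac12\ln\tfrac{\alpha}{1-\beta}\Big)+\sqrt{(1-\alpha)\beta}\;k\Big(z+\tfrac12\ln\tfrac{1-\alpha}{\beta}\Big),$$
where a term is zero if its square root is zero. Let $o=(\frac12+\gamma,\frac12+\gamma)$.

> **Algorithm 1.** For $t=1,2,\ldots$:
> 1. Give each cell $c$ the weights
> $$(w_c^+,w_c^-)=-m_c\int_{\mathbb R}\Big(\frac{QK_{t-1}(\theta)}{G_t(\theta)}\Big)^{p-1}\nabla J_{s_c-\theta}(o)\,d\theta .$$
> 2. Receive $h_t$, split the cells, and predict the heavier label in each.

On a training set there are never more cells than examples. Appendix A shows that cells can also be merged, so that the classifier is a branching program of size polynomial in $T$.

### 2.3 Techniques

This subsection is informal and is not used in the proofs.

**Lower bound.** Suppose every split has $(\alpha_c,\beta_c)=o$. Then the total mass shrinks by $\rho$ in each round and spreads like a random walk. Only a $1/\sqrt T$ fraction lies near position $0$, which explains the binomial tail.

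The weak learner can single out the cells near $0$, which we call a *spike*. It is less accurate on the spike and compensates elsewhere. The booster can resist only by moving weight to the spike. If it does so too quickly, the weak learner classifies the spike perfectly and spends the surplus edge on all the other cells.

This can be repeated almost $\sqrt T$ times. As a result, the weight on a spike must start near $1/\sqrt T$ and can grow only as the $p_*$-th power of its mass. Before that weight becomes constant, the spike gains a factor of about $T^{1/(2p_*)}$.

**Upper bound.** The booster controls $\int K_t^pG_t^{1-p}$, which is large when there is a spike. Since the potential is convex in $K_t$, the weak learner might hope to profit by distributing its edge unevenly. However, mass is a concave function of the split. We show that this concavity outweighs the convexity whenever $p<p_*$.

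### 2.4 Application

Suppose that errors on positive and negative examples cost $e^{-\theta}$ and $e^{\theta}$, respectively. The least cost attainable from the current cells is
$$R_t(\theta)=\sum_c\min(a_ce^{-\theta},b_ce^{\theta})=\sum_cm_ce^{-|s_c-\theta|}.\tag{2.4}$$
Let $m_0\le1/2$ and $s_0$ be the mass and position of the initial cell $X$. For $v\ge0$, let $g_v$ be the normal law with mean $s_0$ and variance $v$, multiplied by $m_0e^{-v/2}$. Define
$$R^*_v(\theta)=\int e^{-|s-\theta|}\,g_v(ds).\tag{2.5}$$
If every split is $o$, then $R_T=\rho^TQ^TR_0$. By the central limit theorem, this tends to $R^*_v$ as $\gamma\to0$ and $4\gamma^2T\to v$. On an atomless instance the weak learner can always play such splits (see Section 4). The following bound, proved in Section 5, is therefore asymptotically optimal for each $\theta$.

**Corollary 2.4.** The booster of Theorem 2.3 satisfies $R_T(\theta)\le R^*_{V_T}(\theta)+C\bar\gamma_T^{1/6}$ for all $T$ and all $\theta$.

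## 3 Upper bound

In this section we show that Algorithm 1 achieves exponent $(p-1)/(2p)$. As $p\to p_*$, this tends to $1/(2+4\gamma)$. Constants may depend on $\gamma$ and $p$.

We use repeatedly that
$$e^{-\delta|r|}\le k(z+r)/k(z)\le e^{\delta|r|}.\tag{3.1}$$
In particular, $K_t/G_t$ is bounded for each $t$, and all the integrals below converge. Let
$$\ell_z(\alpha,\beta)=\nabla J_z(o)\cdot\big((\alpha,\beta)-o\big).$$
The key step is that $J_z^p$ lies below its tangent plane at $o$.

**Lemma 3.1 (Tangent inequality).** For every $p\in(1,p_*)$ there is $\delta\in(0,1/2]$ such that the following holds for all $z\in\mathbb R$. Both coordinates of $\nabla J_z(o)$ are negative, and
$$\Big(\frac{J_z(\alpha,\beta)}{J_z(o)}\Big)^p\le1+p\,\frac{\ell_z(\alpha,\beta)}{J_z(o)}\qquad\text{for all }(\alpha,\beta)\in[0,1]^2 .$$

The proof is in Section 3.2. The first assertion shows that the weights in Algorithm 1 are positive.

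### 3.1 Analysis of Algorithm 1

Define the potential $\Psi_t=\int K_t^p\,G_t^{1-p}\,d\theta$.

**Lemma 3.2.** Against any $\gamma$-weak learner, $\Psi_t\le\rho^p\Psi_{t-1}$.

*Proof.* Sums are over the cells before round $t$. By (2.2),
$$K_t(\theta)=\sum_cm_cJ_{s_c-\theta}(\alpha_c,\beta_c).$$
If every split were $o$, this would equal
$$\bar K(\theta):=\sum_cm_cJ_{s_c-\theta}(o)=\rho\,QK_{t-1}(\theta).$$
Fix $\theta$. Apply Jensen's inequality with the probabilities $m_cJ_{s_c-\theta}(o)/\bar K(\theta)$, and then Lemma 3.1. This gives
$$K_t(\theta)^p\le\bar K(\theta)^p+p\,\bar K(\theta)^{p-1}\sum_cm_c\,\ell_{s_c-\theta}(\alpha_c,\beta_c).$$
Multiply by $G_t^{1-p}$ and integrate. By the definition of the weights,
$$\Psi_t\le\int\bar K^pG_t^{1-p}-p\rho^{p-1}\sum_c\Big(w_c^+\big(\alpha_c-\tfrac12-\gamma\big)+w_c^-\big(\beta_c-\tfrac12-\gamma\big)\Big).$$
The sum is nonnegative by (2.3). The function $(K,G)\mapsto K^pG^{1-p}$ is jointly convex, and $G_t=QG_{t-1}$. Therefore
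$$\bar K^pG_t^{1-p}\le\rho^p\,Q\big(K_{t-1}^pG_{t-1}^{1-p}\big).$$
Since $Q$ preserves integrals, the lemma follows. ∎

*Proof of the upper bound in Theorem 2.1.* By (3.1), $K_0\le m_0e^{|s_0|}k\le k$. Lemma 3.2 then gives $\Psi_T\le\rho^{pT}\int k$.

A simple random walk of length $T$ takes each value with probability at most $T^{-1/2}$. The sum of $k$ over any progression of spacing $2\lambda$ is bounded by a constant. Hence $G_T\le C/\sqrt T$ everywhere.

Since $k(s)\ge e^{-|s|}$, equation (2.1) gives $\mathrm{err}_T\le K_T(0)$. By (3.1), $K_T(\theta)\ge\mathrm{err}_T/e$ for $\theta\in[0,1]$. Thus
$$(\mathrm{err}_T/e)^p\,\big(\sqrt T/C\big)^{p-1}\le\Psi_T\le\rho^{pT}\int k .$$
It follows that $\mathrm{err}_T\le C'\rho^TT^{-(p-1)/(2p)}$. ∎

### 3.2 Proof of Lemma 3.1

We first treat $\delta=0$, where $J_z$ becomes
$$Z(\alpha,\beta)=\sqrt{\alpha(1-\beta)}+\sqrt{(1-\alpha)\beta}.$$
Put $u=Z/\rho$ and $x=\alpha+\beta-1$. Then $u(o)=1$, and both partial derivatives of $u$ at $o$ equal $-\xi/\rho^2$. For $q\ge1$, define
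$$H_q=1-q\,\frac{\xi}{\rho^2}(x-\xi)-u^q .$$

**Step 1: $H_{p_*}\ge0$.** Let $A=\frac{1-x}{1-\xi}$ and $B=\frac{1+x}{1+\xi}$. Since $p_*\xi/\rho^2=1/(1-\xi)$, we have $H_{p_*}=A-u^{p_*}$. Cauchy–Schwarz gives $Z^2\le(\alpha+\beta)(2-\alpha-\beta)$, that is, $u^2\le AB$. By the weighted AM–GM inequality,
$$A^{(1-\xi)/2}B^{(1+\xi)/2}\le\tfrac{1-x}2+\tfrac{1+x}2=1 .$$
Therefore
$$u^{p_*}\le(AB)^{(1+\xi)/(2\xi)}=A\,\big(A^{(1-\xi)/2}B^{(1+\xi)/2}\big)^{1/\xi}\le A .$$

**Step 2: the inequality is strict for $p<p_*$.** Both terms of $Z$ are concave. At $o$ their Hessians have rank one, with kernels spanned by $(1+\xi,\,\xi-1)$ and $(\xi-1,\,1+\xi)$. These vectors are independent because $\xi>0$. So $H_1$ is convex, with a positive definite Hessian at $o$. Its value and gradient vanish at $o$, so it is positive at every other point of the square.

At each point, $H_q$ is concave in $q$. By Step 1,
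$$H_p\ge\frac{p_*-p}{p_*-1}\,H_1,$$
with equality at $o$. Thus $H_p$ also has a positive definite Hessian at $o$ and is positive elsewhere. Choose a closed disc $N$ around $o$, inside the open square, on which its Hessian is positive definite.

**Step 3: small $\delta$.** We claim that as $\delta\to0$, the function $J_z/k(z)$ converges to $Z$ uniformly on the square and in $C^2(N)$, both uniformly in $z$.

Each term of $J_z$ has the form $\sqrt{ab}\,k(z+r)$, with $a,b\le1$ and $r=\frac12\ln(a/b)$. Thus $\sqrt{ab}\le e^{-|r|}$, and (3.1) gives
$$|J_z/k(z)-Z|\le2\sup_{r\ge0}e^{-r}(e^{\delta r}-1)\to0 .$$
On $N$, the shifts $r$ are smooth and bounded, and
$$\frac{k(z+r)}{k(z)}=\frac1{\cosh\delta r+\tanh(\delta z)\sinh\delta r}.$$
For bounded $r$ this tends to $1$, and its first two derivatives in $r$ tend to $0$, uniformly in $z$. This proves the claim.

Consequently, for small $\delta$ both coordinates of $\nabla J_z(o)$ are negative. Moreover, the function
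$$1+p\,\ell_z/J_z(o)-\big(J_z/J_z(o)\big)^p$$
converges to $H_p$ in the same two senses. For small $\delta$ it is therefore positive outside $N$ and convex on $N$. Its value and gradient vanish at $o$, so it is nonnegative on $N$ as well. ∎

## 4 Lower bound

We treat two cases together. In the *general case* $F_T$ is arbitrary, and we set $\kappa_*=1/p_*=\xi/(1+\xi)$. In the *majority case* $F_T$ is the unweighted majority, and we set $\kappa_*=1$.

**Theorem 4.1.** Let $\mu$ be atomless with balanced labels, and let $0<\kappa<\kappa_*$. For every booster and every sufficiently large $T$, some $\gamma$-weak learner forces
$$\mathrm{err}_t\ge C^{-1}\rho^t\,T^{-(1-\kappa)/2}(\ln T)^{-5}$$
at some time $t\in[T,2T]$. The constant $C$ depends only on $\gamma$ and $\kappa$.

Letting $\kappa\to\kappa_*$ completes the proof of Theorem 2.1. It also gives $\mathrm{MajExponent}(\gamma)\le0$.

For the matching bound, let $M_t=\sum_{i\le t}y\,h_i$ be the margin. The non-adaptive form of AdaBoost uses weights proportional to $e^{-\lambda M_{t-1}}$. Each round multiplies $\int e^{-\lambda M_t}d\mu$ by $(1-2\xi\gamma_t)/\rho\le\rho$, so the majority vote has error at most $\rho^T$. Thus Theorem 2.2 also follows.

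**Groups and profiles.** A *group* is a union of cells in the general case, and a union of positive or negative parts of cells in the majority case. The weak learner gives a group *correlation* $x$ if its hypothesis is correct on a fraction $(1+x)/2$ of every such part in the group, under both $\mu$ and $D_t$. This is possible by Lyapunov's theorem, which states that an atomless finite-dimensional vector measure has convex range [Lya40].

The *profile* of a group is a measure on $\mathbb R$:

- In the general case, it places mass $m_c$ at $s_c$ for each cell of the group.
- In the majority case, it is the image of $e^{-\lambda M_t}d\mu$, restricted to the group, under the map $\lambda M_t$.

Let $I=[-2\lambda,0)$. In both cases, every group satisfies
$$\mathrm{err}_t\ge e^{-2\lambda}\cdot\mathrm{profile}(I).\tag{4.1}$$
In the general case this follows from (2.1). In the majority case it holds because an example with negative margin is misclassified.

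Giving correlation $x$ multiplies the profile by $\rho\,r(x)$ and convolves it with a two-point probability law, called the *step*. Here
$$r(x)=\frac{\sqrt{1-x^2}}\rho\quad\text{(general)},\qquad r(x)=1-\frac{\xi}{\rho^2}(x-\xi)\quad\text{(majority)}.$$
The step takes values $\pm\operatorname{artanh}x$ in the general case and $\pm\lambda$ in the majority case. In both cases $r(\xi)=1$, and the step for $x=\xi$ is uniform on $\{\pm\lambda\}$.

**Trials.** A *trial* is a strategy for the weak learner that singles out one group, the *spike*. In each round it gives a correlation $x'$ to the spike and a correlation $x''$ to everything else, and it has edge at least $\gamma$. It ends by declaring success or failure. All correlations lie in $[\xi/2,(1+\xi)/2]$, except possibly $x'$ in the last round of a failed trial. The steps for these correlations are bounded by a constant.

**Lemma 4.2.** Let $0<\kappa<\kappa_*$. There is a constant $C$ such that, for all sufficiently small $v>0$, some trial lasts at most $C\ln(1/v)$ rounds and guarantees the following against every booster:

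- on success, $\prod r(x')\ge v^{-\kappa}/C$;
- on failure, $\prod r(x'')\ge e^{v/C}$.

The products are over the rounds of the trial. We prove the lemma in Section 4.1.

*Proof of Theorem 4.1.* Set
$$v=\frac{\ln^5T}{\sqrt T},\quad N=\Big\lfloor\frac{\sqrt T}{\ln^3T}\Big\rfloor,\quad L=\ln^2T,\quad \ell=\lfloor T/N\rfloor,\quad t_j=T+j\ell .$$
The weak learner maintains a group called the *bulk*, initially all of $X$. At each time $t_j$ with $0\le j<N$, it removes the part of the bulk whose profile lies in $[-L,L]$ and runs a trial with that part as the spike. It stops at the first success. Outside trials it gives correlation $\xi$ to everything. A trial lasts $O(\ln T)<\ell/2$ rounds.

*Claim.* Suppose the first $j\le N$ trials fail. Then just before the removal at time $t_j$, the bulk's profile gives mass at least $C^{-1}\rho^{t_j}e^{jv/C}/\sqrt T$ to every translate $I'\subseteq[-L,L]$ of $I$.

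To prove the claim, fix the correlations that the bulk has actually received. Let $S_t$ be a sum of independent steps with the corresponding laws. By Lemma 4.2, the mass of $I'$ is at least
$$\tfrac12\rho^{t_j}e^{jv/C}\cdot\Pr\big[S_{t_j}\in I'\text{ and }|S_{t_i}|>L\text{ for all }i<j\big].$$

The steps taken during trials have total size $O(N\ln T)=o(\sqrt T)$. Condition on them. The remaining steps form a simple random walk, scaled by $\lambda$, of length between $T$ and $2T$. Exactly one of its possible values puts $S_{t_j}$ in $I'$, and that value is $o(\sqrt T)$. Stirling's formula gives $\Pr[S_{t_j}\in I']\ge C^{-1}/\sqrt T$.

Between $t_i$ and $t_j$ there are at least $(j-i)\ell/2$ uniform steps. Therefore
$$\sum_{i<j}\Pr\big[|S_{t_i}|\le L,\ S_{t_j}\in I'\big]\le\sum_{i<j}\frac{CL}{\sqrt T}\sqrt{\frac2{(j-i)\ell}}=O\Big(\frac{LN}T\Big)=o\Big(\frac1{\sqrt T}\Big).$$
Subtracting this from the previous bound proves the claim.

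Now suppose a trial succeeds at time $t$. During the trial, the spike's profile was convolved with a law supported within distance $O(\ln T)=o(L)$ of the origin. By the claim and Lemma 4.2, it gives $I$ mass at least $C^{-1}\rho^tv^{-\kappa}/\sqrt T$.

If instead all $N$ trials fail, then at time $t=t_N$ the bulk gives $I$ mass at least $\rho^te^{\Omega(\ln^2T)}$. In either case $t\in[T,2T]$, and (4.1) finishes the proof. ∎

### 4.1 Proof of Lemma 4.2

Let $W$ be the weight that the booster puts on the spike in the current round. The edge is at least $\gamma$ exactly when
$$W(x'-\xi)+(1-W)(x''-\xi)\ge0 .\tag{4.2}$$
Both trials keep a *level* $i$, initially $0$, and use thresholds $v_i=vq^i$ for a constant $q>1$. They also use a constant $0<\eta\le\frac12\min(\xi,1-\xi)$.

If $W<(1-W)v_i$, the trial plays
$$x'=\xi-\eta,\qquad x''=\xi+\eta v_i,$$
which satisfies (4.2), and ascends to level $i+1$. It succeeds on reaching level $n=\lfloor\log_q(\bar v/v)\rfloor$, where $\bar v\le\eta$ is a small constant. The two trials differ in their response when $W\ge(1-W)v_i$.

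**The general case.** The function $\psi=-\ln r$ is convex, with $\psi'(x)=x/(1-x^2)$. Put
$$\sigma_\pm=\psi'(\xi\pm\eta),\qquad q=1+\frac{\eta\sigma_+}{(1-\xi)\sigma_-},\qquad\bar v=\eta .$$
When $W\ge(1-W)v_i$, play $x'=1$ and $x''=\xi-(1-\xi)v_i$, and declare failure. This satisfies (4.2), and
$$\sum\ln r(x'')\ge\sigma_-(1-\xi)v_i-\sigma_+\eta\sum_{j<i}v_j=\sigma_-(1-\xi)\,v .$$

On success, $\prod r(x')\ge e^{n\eta\sigma_-}$. As $\eta\to0$,
$$\frac{\eta\sigma_-}{\ln q}\ge\frac{(1-\xi)\sigma_-^2}{\sigma_+}\longrightarrow\frac{\xi}{1+\xi}=\kappa_* .$$
Fix $\eta$ small enough that the left side exceeds $\kappa$. Then $\prod r(x')\ge q^{\kappa n}\ge v^{-\kappa}/C$. The trial lasts at most $n$ rounds.

**The majority case.** Put $\sigma=\xi/\rho^2$, $\omega=1+\sigma\eta$ and $q=\omega^{1/\kappa}>\omega$. When $W\ge(1-W)v_i$, play
$$x'=\xi+\eta/\omega,\qquad x''=\xi-\eta v_i/\omega,$$
which satisfies (4.2), and descend to level $i-1$. An ascent has $r(x')=\omega$ and a descent has $r(x')=1/\omega$. So on success, $\prod r(x')=\omega^n=q^{\kappa n}\ge v^{-\kappa}/C$.

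Pair each descent from $i+1$ to $i\ge0$ with the most recent ascent from $i$. Since $q>\omega$, we can choose $\bar v$ and $c_1>0$ so that the pair contributes
$$(1-\sigma\eta v_i)(1+\sigma\eta v_iq/\omega)\ge e^{c_1v_i}$$
to $\prod r(x'')$. When the trial is at level $i$, there is one unpaired ascent from each lower level. The thresholds are geometric, so these ascents together contribute at least $e^{-C_1v_i}$ for a constant $C_1$.

Let $d=\lceil1+C_1/c_1\rceil$. Declare failure at the first occurrence of either of the following events:

- The trial descends to some level $i\ge0$ for the $d$-th time. Then $\prod r(x'')\ge e^{(dc_1-C_1)v_i}\ge e^{c_1v}$.
- The trial descends from level $0$. Then $\prod r(x'')\ge1+\sigma\eta v/\omega$.

The trial lasts at most $(2d+1)n+1$ rounds. ∎

## 5 A parameter-free booster from the continuous-time limit

We now prove Theorem 2.3. The booster tries to keep the whole curve $R_t$ of (2.4) below the Gaussian curve $R^*_{V_t}$ of (2.5). It measures its shortfall by
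$$U_t=\big(R_t-R^*_{V_t}\big)_+,\qquad E_t=\Big(\int\big(R_t-R^*_{V_t}\big)\,d\theta\Big)_+ .$$

> **Algorithm 2.** For $t=1,2,\ldots$:
> 1. Set $w_c^+=w_c^-=m_c\big(U_{t-1}(s_c)+E_{t-1}\big)$. If these all vanish, set $w_c^+=w_c^-=m_c$.
> 2. Receive $h_t$, split the cells, and predict the heavier label in each.

In this section constants are absolute and $\|\cdot\|$ is the $L^2(\mathbb R)$ norm. Define
$$\Theta_t=\|U_t\|^2+E_t^2,\qquad Y_t=\int\big(R_t+R^*_{V_t}\big)\,d\theta .$$
We record three facts.

First, $\int R_t=2\sum_cm_c$ and $\int R_v^*=2g_v(\mathbb R)\le e^{-v/2}$. Since $e^{-|\cdot|}$ is $1$-Lipschitz, $U_t$ is $Y_t$-Lipschitz. Also $Y_t\le E_t+2e^{-V_t/2}$, so
$$Y_t^2\le2\Theta_t+8e^{-V_t}.\tag{5.1}$$

Second, $R^*_v$ solves a heat equation. Identifying $g_v$ with its density for $v>0$,
$$\partial_vR^*_v=\tfrac12\big(\partial_\theta^2R^*_v-R^*_v\big)=-g_v .\tag{5.2}$$
Splitting cells cannot increase $R_t$, so $Y_t$ is nonincreasing.

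Third, bound $e^{-|s|}$ by $e^{-s}$ for $s>s_0$ and by $e^{s}$ for $s<s_0$. This gives
$$R^*_v(0)\le m_0\big(e^{-s_0}+e^{s_0}\big)\Phi(-\sqrt v)=\Phi(-\sqrt v).\tag{5.3}$$

**Lemma 5.1.** There is a constant $C_0\ge1$ such that, with $x=2|\gamma_t|$,
$$\Theta_t\le(1-x^2)\,\Theta_{t-1}+C_0\sqrt x\,\big(Y_{t-1}^2-Y_t^2+x^2Y_{t-1}^2\big).$$

### 5.1 Analysis of Algorithm 2

*Proof of Theorem 2.3 and Corollary 2.4.* Fix $T$ and let $\varepsilon=C_0\sqrt{2\bar\gamma_T}$. We use the standard bound
$$\Phi(-\sqrt v)\ge C^{-1}e^{-v/2}/\sqrt{1+v}.\tag{5.4}$$
If $\varepsilon=0$, both statements follow from $R_T\le R_0$. If $\varepsilon>1/8$, both hold trivially for a large enough constant. So assume $0<\varepsilon\le1/8$.

Let $\Xi_t=\Theta_t+\varepsilon Y_t^2$. For $t\le T$, Lemma 5.1 and (5.1) give
$$\Xi_t\le(1-x^2)\,\Xi_{t-1}+2\varepsilon x^2Y_{t-1}^2\le\big(1-(1-4\varepsilon)x^2\big)\Xi_{t-1}+16\varepsilon x^2e^{-V_{t-1}} .$$
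Put $\hat\Xi_t=e^{(1-4\varepsilon)V_t}\,\Xi_t$. Since $V_t-V_{t-1}=x^2\le1$,
$$\hat\Xi_t\le\hat\Xi_{t-1}+16e\,\varepsilon\,(V_t-V_{t-1}).\tag{5.5}$$
As $\hat\Xi_0\le4\varepsilon$, we obtain $\hat\Xi_T\le44\,\varepsilon(1+V_T)$. This bounds both $\|U_T\|^2$ and $\varepsilon Y_T^2$.

A nonnegative $Y$-Lipschitz function $U$ satisfies $U(\theta)^3\le\frac32Y\|U\|^2$ at every point. Hence
$$\sup_\theta U_T(\theta)\le C\varepsilon^{1/3}\sqrt{1+V_T}\;e^{-(1-4\varepsilon)V_T/2}.$$
The right side is $O(\varepsilon^{1/3})$, which proves Corollary 2.4. Finally, (5.3) and (5.4) give
$$\mathrm{err}_T=R_T(0)\le\Phi\big(-\sqrt{V_T}\big)\Big(1+C\varepsilon^{1/3}(1+V_T)\,e^{2\varepsilon V_T}\Big).$$
The last factor is at most $\exp\big(C'\varepsilon^{1/3}(1+V_T)\big)$, which proves Theorem 2.3. ∎

### 5.2 Proof of Lemma 5.1

Drop the index $t-1$, and write $v=V_{t-1}$ and $f=U+E$. Negating $h_t$ does not change the cells, so assume $\gamma_t\ge0$. Let $x_c=\alpha_c+\beta_c-1$. By (2.3),
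$$\sum_cm_cf(s_c)\,x_c=x\sum_cm_cf(s_c).\tag{5.6}$$
This also holds when all the weights $m_cf(s_c)$ vanish.

**Step 1: the decrease of $R$.** Consider a cell with $x_c\ge0$; if $x_c<0$, argue with $-h_t$ on that cell. After the split we may predict according to $h_t$, or keep the old prediction. So the cell's contribution to $R(s_c+u)$ drops by at least $m_c\,\phi(u)$, where
$$\phi(u)=\big(e^{-|u|}-(1-\alpha_c)e^{-u}-(1-\beta_c)e^{u}\big)_+ .$$
For $0\le u\le x_c$,
$$\phi(u)+\phi(-u)\ge2(x_c\cosh u-\sinh u)\ge2(x_c-u).$$

Let $z_c=\min(|x_c|,\sqrt{2x})$. We can therefore choose $0\le\tau_c\le\phi$, supported on $[-z_c,z_c]$, with $\tau_c(u)+\tau_c(-u)=2(z_c-u)$ for $u\in[0,z_c]$. Then $\int\tau_c=z_c^2$ and $\tau_c\le2z_c$. Define
$$\Delta(\theta)=\sum_cm_c\,\tau_c(\theta-s_c),\qquad d=\int\Delta .$$
We have
$$0\le\Delta\le R-R_t,\qquad \sup\Delta\le\sqrt{2x}\,Y,\qquad d\le\min(xY,\;Y-Y_t).$$
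Each cell satisfies $z_c^2\ge2xx_c-x^2$. Using (5.6) and the Lipschitz bound on $f$,
$$\int f\Delta\ge x^2\sum_cm_cf(s_c)-\sqrt{2x}\,Yd,\qquad\|\Delta\|^2+d^2\le C\sqrt x\,Yd .\tag{5.7}$$

**Step 2: the decrease of $R^*$.** By (5.2),
$$B:=R^*_v-R^*_{v+x^2}=\int_v^{v+x^2}g_u\,du\ge0 .$$
Each $g_u$ in this range is obtained from $g_v$ by convolving with a centered normal law of variance at most $x^2$ and then scaling down. Hence $\int f\,dg_u\le\int f\,dg_v+xY^2$. Also $\|g_u\|\le Yu^{-1/4}$ and $g_u(\mathbb R)\le Y$. Integrating over $u$,
$$\int fB\le x^2\int f\,dg_v+x^3Y^2,\qquad\|B\|^2+\Big(\int B\Big)^2\le Cx^3Y^2 .\tag{5.8}$$

**Step 3: comparing the two.** The function $U$ and its weak derivative are square integrable. Integration by parts gives
$$U(s)=\tfrac12\int\big(U(\theta)\,e^{-|s-\theta|}+U'(\theta)\,\partial_\theta e^{-|s-\theta|}\big)\,d\theta .$$
Since $U$ is the positive part of $R-R^*_v$, it follows that
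$$\sum_cm_cU(s_c)-\int U\,dg_v=\tfrac12\int\big(U\,(R-R_v^*)+U'\,(R-R_v^*)'\big)=\tfrac12\big(\|U\|^2+\|U'\|^2\big).$$
Also $E\cdot\big(\sum_cm_c-g_v(\mathbb R)\big)=E^2/2$. Adding these,
$$\sum_cm_cf(s_c)-\int f\,dg_v\ge\Theta/2 .\tag{5.9}$$

**Step 4: conclusion.** We have $U_t\le|U+B-\Delta|$ and $E_t\le|E+\int B-d|$. Because $B$ and $\Delta$ are nonnegative,
$$\Theta_t\le\Theta+2\int f(B-\Delta)+\|B\|^2+\Big(\int B\Big)^2+\|\Delta\|^2+d^2 .$$
By (5.7)–(5.9), the right side is at most $(1-x^2)\Theta+C\sqrt x\,Yd+Cx^3Y^2$. Finally, $Yd\le Y(Y-Y_t)\le Y^2-Y_t^2$. ∎

## Appendix A. Keeping the classifier small

The upper bounds use only that the cells form a partition which is split by each new hypothesis. We may therefore merge cells after each round, as in [MM02]. The cells then become the nodes of a layered branching program.

Given $\zeta\le1$ and $S\ge1$, divide $[-S,S]$ into intervals of length at most $\zeta$ and merge the cells whose positions lie in the same interval. Also merge all cells above $S$, and all cells below $-S$. Cells with a single label have position $\pm\infty$. This leaves $O(S/\zeta)$ cells.

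Within an interval, the merged cell has its position in that interval, and its mass is at most $e^{\zeta/2}$ times the sum of the old masses. Each of the two extreme cells has $|s|\ge S$ and mass at most $e^{-|s|}$. Marking the merged quantities with a tilde, we get
$$\tilde K\le e^{2\zeta}K+2e^{-S/2}k,\qquad\tilde R(\theta)\le e^{2\zeta}R(\theta)+2e^{-S/2}e^{-|\theta|/2}.$$

**Algorithm 1.** After round $t$, use $\zeta=t^{-2}$ and $S=2t\,(\lambda+\ln(1/\rho)+1)$. The quantity $\Psi_t^{1/p}$ is a weighted $L^p$ norm of $K_t$, and $G_t\ge e^{-\lambda t}k$. By the triangle inequality,
$$\rho^{-t}\,\tilde\Psi_t^{1/p}\le e^{2/t^2}\rho^{-t}\,\Psi_t^{1/p}+Ce^{-t}.$$
Together with Lemma 3.2, this keeps $\rho^{-t}\Psi_t^{1/p}$ bounded. The exponent is unchanged, and layer $t$ has $O(t^3)$ nodes.

**Algorithm 2.** Discard any initial hypotheses of edge zero. After round $t$, use $\zeta=\bar\gamma_t/t^2$ and $S=2t+2\ln(1/\zeta)$. Merging changes $R_t$ by at most $C(\zeta Y_t+\zeta e^{-t})$ in both $L^1$ and $L^2$. It therefore increases $\sqrt{\Xi_t}$ by at most a constant times this amount.

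Since $\zeta\le\sqrt\varepsilon/t^2$ and $V_t\le t$, merging multiplies $\hat\Xi_t+\varepsilon$ by at most $1+O(t^{-2})$. Together with (5.5), this gives $\hat\Xi_T\le C\varepsilon(1+V_T)$. Theorem 2.3 and Corollary 2.4 therefore still hold, and the size of layer $t$ is polynomial in $t$ and $1/\bar\gamma_t$.
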